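# A Sharp Threshold for Lossless Conjunctive Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ε-biclique is a cluster in which each point has all but an ε fraction of the attributes in the cluster's description. Mishra, Ron and Swaminathan showed that, given a graph containing a large ε-biclique, one can find a $4\epsilon^{1/3}$-biclique with almost as many edges. We ask which tolerance $\epsilon'<1$ is needed to find an $\epsilon'$-biclique with *at least* as many edges, when the target contains fractions $\rho_U$ of the points and $\rho_W$ of the attributes. The complexity changes at $\epsilon'=\epsilon/(1-\epsilon)$. Above this value, for fixed parameters, a randomized algorithm runs in linear time, or in constantly many passes with memory logarithmic in the number of points. Below it, for a small enough constant $\rho_W$, constantly many passes require nearly linear memory. Moreover, under the randomized Exponential Time Hypothesis, the exponent of the running time must grow as $(\log 1/\rho_W)^{1-o(1)}$, which is nearly tight for every $\epsilon'>\epsilon$. The case of equality is left open.

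**Keywords:** conceptual clustering, maximum edge biclique, lower bounds, data streams

## 1. Introduction

A retailer who designs a product bundle wants a long list of products such that many customers each buy most of the list. Mishra, Ron and Swaminathan (2004), henceforth MRS, model this task by a bipartite graph $G=(U,W,E)$ of points and attributes. A pair $(U',W')$ is an *ε-biclique* if each point of $U'$ is adjacent to at least $(1-\epsilon)|W'|$ attributes of $W'$. Its size is its number of edges. An algorithm outputs the description $W'$, and it competes against clusters with at least $\rho_U|U|$ points and $\rho_W|W|$ attributes.

MRS obtain two different kinds of guarantee. Against exact bicliques they can be *lossless*: for any fixed positive tolerance, time linear in $|U|$ suffices to find a relaxed biclique as large as the optimum. Against ε-bicliques, their sampling algorithm raises the tolerance to $4\epsilon^{1/3}$ and may lose a $5\epsilon^{1/3}$ fraction of the edges. We determine how much tolerance is needed to be lossless against ε-bicliques.

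### 1.1. Our results

Let $\epsilon'<1$ be the tolerance allowed in the output. Throughout, $f$ stands for a computable function of $\epsilon,\epsilon',\rho_U,\rho_W$.

*Above the threshold.* If $\epsilon'>\epsilon/(1-\epsilon)$, a lossless description can be found in randomized time $f\cdot|U||W|$ (Theorem 1). Thus tolerance $\epsilon+O(\epsilon^2)$ suffices. Our $f$ is doubly exponential, which is worse than the dependence in MRS.

*Below the threshold.* If $\epsilon\le\epsilon'<\epsilon/(1-\epsilon)$, then under the randomized Exponential Time Hypothesis no lossless algorithm runs in time
$$f\cdot(|U||W|)^{O((\log 1/\rho_W)^{1-c})}$$
for any $0<c<1$, even when $\rho_U=1/2$ (Theorem 4). For fixed $\epsilon'>\epsilon$, exponent $O(\log(2/\rho_W))$ is achievable (Theorem 2).

*Sublinear time.* If a γ fraction of the edges may be lost, every $\epsilon'>\epsilon$ is attainable in time independent of $|U|$ (Theorem 3). The threshold then governs the dependence on γ. Above it, time $f\cdot|W|/\gamma^2$ suffices. Below it, the same hypothesis excludes time $f\cdot\mathrm{poly}(|U|,|W|,1/\gamma)$.

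*Data streams.* Here the threshold is unconditional (Theorem 5). Above it, $f$ passes and $f\cdot|W|\log|U|$ bits suffice. Below it, the product of passes and memory is $\Omega(|U|/\log|U|)$, for a suitable constant $\rho_W$ and $|W|=O(\log|U|)$.

### 1.2. The algorithm and the lower bounds

An optimal description of length $s$ may contain about $\epsilon s$ attributes that only a few rare points of the cluster possess. Sampling does not reveal these attributes. Suppose we omit them. A rare point may miss $\epsilon s$ of the remaining $(1-\epsilon)s$ attributes, that is, a fraction $\epsilon/(1-\epsilon)$.

Above the threshold, the rare points therefore still satisfy the partial description, and we can compute a superset of the optimal points. If this superset has many extra points, they pay for the omitted edges. If it has few, its remaining edges are informative, however sparse they are. We use them either to finish or to extend the description by a constant fraction of $W$.

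Below the threshold, a rare point is lost unless some of its omitted attributes are found. This lets us hide an arbitrary gap biclique problem among the rare points.

For the time bound we reduce constraint satisfaction to that gap problem. The obstacle is that a biclique might use many values for a few constraints and ignore the rest. We prevent this with a tensor code. Codewords on crossing lines of a grid can share symbols, whereas distinct codewords on the same line share very few.

### 1.3. Related work

*Relaxed bicliques.* Wang (2013) gives an approximation scheme for quasi-bicliques with an additive relaxation of the tolerance, where size is the number of vertices. Our Theorem 2 adapts the sampling and linear programming method of Arora, Karger and Karpinski (1995). Guessing how many attributes to take from each of a few classes, as we do in Section 3, follows Frieze and Kannan (1999).

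*Hardness.* Maximum edge biclique is NP-hard (Peeters, 2003) and conditionally hard to approximate (Manurangsi, 2017). Parameterized gap biclique problems are hard under Gap-ETH (Chalermsook et al., 2017; Manurangsi, 2023), with tight exponents under a planted clique hypothesis (Manurangsi, Rubinstein, & Schramm, 2021). We need a nearly tight exponent in terms of the relative size of one side, and we derive it from ETH through the theorem of Guruswami et al. (2024).

*Codes.* Lemma 5 combines the Wronskian argument of Guruswami and Kopparty (2016) with an inequality of Christ et al. (2013). That combination is due to Brakensiek et al. (2026), who use it for list recovery.

*Streams.* Neumann and Miettinen (2020) study streaming biclustering with planted clusters. Multiparty disjointness has been used for dense subgraph lower bounds, for example by Mathieu and de Rougemont (2020).

### 1.4. Overview

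Section 2 defines the problem. Sections 3 and 4 give the algorithms, Section 5 proves the time lower bound, and Section 6 treats streams.

## 2. Preliminaries and problem definitions

Let $d=|W|$. Write $e(A,B)$ for the number of edges between $A$ and $B$, omitting braces around single vertices. Let $\Gamma(u)$ be the neighbor set of $u$, with indicator vector $a_u\in\{0,1\}^W$. For $B\subseteq W$ put
$$\Gamma_\epsilon(B)=\{u\in U:e(u,B)\ge(1-\epsilon)|B|\},\qquad \mathrm{val}_\epsilon(B)=e(\Gamma_\epsilon(B),B).$$

**Problem 1.** Let $0\le\epsilon\le\epsilon'<1$ and $0<\rho_U,\rho_W\le1$ be rational. We are promised that $G$ has an ε-biclique with at least $\rho_U|U|$ points and $\rho_W|W|$ attributes. Let OPT be the largest number of edges in such an ε-biclique. Find $\hat W\subseteq W$ with $\mathrm{val}_{\epsilon'}(\hat W)\ge\mathrm{OPT}$.

We call such a $\hat W$ a *solution*. No separate condition is placed on the sizes of its sides. A solution *with loss* γ has value at least $(1-\gamma)\mathrm{OPT}$. We fix an optimal pair $(U^*,W^*)$ and write $s=|W^*|$.

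Algorithms are randomized, succeed with probability $2/3$, and have unit-cost access to the adjacency matrix. A candidate can be evaluated in time $O(|U||W|)$. Hence success probability $p$ can be raised to $0.9$ by $O(1/p)$ repetitions.

We use one standard sampling bound, proved in the Appendix.

**Lemma 1.** *Let $T$ consist of $t$ independent uniform samples from a nonempty $R\subseteq U$, and let $\phi:\mathbb R\to\mathbb R$ be $L$-Lipschitz. Then*
$$\mathbb E\sup_{z\in[-1,1]^W}\Big[\operatorname*{avg}_{u\in T}\phi(\langle a_u,z\rangle)-\operatorname*{avg}_{u\in R}\phi(\langle a_u,z\rangle)\Big]\le\frac{2Ld}{\sqrt t}.$$

The supremum is nonnegative (take $z=0$), so Markov's inequality applies to it.

## 3. A linear-time algorithm above the threshold

Assume $\epsilon/(1-\epsilon)<\epsilon'<1$, and set
$$\sigma=\frac{\epsilon'(1-\epsilon)-\epsilon}{6},\qquad C=\frac3{(1-\epsilon')\rho_W},\qquad c=\min\Big\{\sigma\rho_U\rho_W,\frac1{2C}\Big\},$$
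$$\kappa=\frac{\sigma c^2}{32C},\qquad \eta=\frac{\sigma\kappa c}4,\qquad t=\Big\lceil\frac{16}{\eta^2}\Big(\frac2{\sigma\rho_W}\Big)^6\Big\rceil,\qquad q=\lfloor\sigma\rho_Wd\rfloor .$$
Then $\epsilon<1/2$, $0<\sigma<1/6$ and $\epsilon'\ge\epsilon+6\sigma$. If $q<2^t$, then $d\le f$ and we try all descriptions. So assume $q\ge2^t$, which gives $\sigma\rho_Wd/2\le q\le\sigma s$.

The algorithm uses two procedures. In both, $Y=W\setminus F$.

> **Complete$(R,F)$**
> 1. Let $H=\{u\in R:e(u,Y)>q\}$. Draw $t$ points from $H$ (none if $H$ is empty). Partition $Y$ into at most $2^t$ classes $Y_j$ by adjacency to these points.
> 2. Let $g=\lfloor q/2^t\rfloor$. For each class choose $i_j\in\{0,\dots,\lceil d/g\rceil\}$ uniformly, and put $n_j=\min\{|Y_j|,i_jg\}$. Let $\hat s=|F|+\sum_jn_j$.
> 3. Let $S=\{u\in R\setminus H:e(u,F)\ge(1-\epsilon')\hat s\}$. Return $F$ together with the $n_j$ attributes of each $Y_j$ that have the most neighbors in $S$.

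> **Grow$(R,F,\theta)$**
> 1. Let $S=\{u\in R:e(u,Y)\le\kappa d\}$.
> 2. With probability $1/2$, return $\{w\in Y:e(S,w)\ge c\theta/4\}$.
> 3. Otherwise return $\Gamma(u)\cap Y$ for a uniform $u\in R\setminus S$ (or $\emptyset$ if $R=S$).

> **Algorithm Lossless Description**
>
> Start with $P=\emptyset$ and perform $\lfloor1/\kappa\rfloor+1$ rounds of the following steps. Output the best recorded candidate.
> 1. Choose (a) or (b) at random.
>    - (a) Let $(R,F,\theta)=(U,P,|U|)$ and $Q=\emptyset$.
>    - (b) Let $R=\{u:e(u,P)\ge(1-\epsilon')(|P|+q)\}$. Let $Q$ be the $q$ attributes outside $P$ with the most neighbors in $R$ (all of them if fewer remain). Let $F=P\cup Q$ and $\theta=\max_{w\notin F}e(R,w)$, with $\theta=0$ if $F=W$.
> 2. Record $F$ and Complete$(R,F)$ as candidates.
> 3. Add to $P$ either $Q$ or Grow$(R,F,\theta)$, chosen at random.

**Theorem 1.** *If $\epsilon/(1-\epsilon)<\epsilon'<1$, then Problem 1 can be solved in time $f\cdot|U||W|$.*

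The analysis depends on $\Lambda=e(U^*,W\setminus W^*)$, the number of edges leaving the optimal cluster. When Λ is large, the extra tolerance yields a surplus that covers sampling errors. When Λ is small, the edges of $U^*$ lead to new attributes of $W^*$.

**Definition 1.** A set $P\subseteq W$ is *pure* if $|P\setminus W^*|\le\sigma|P|$. A triple $(R,F,\theta)$ with $\theta>0$ is a *frame* if $U^*\subseteq R$, $|F\setminus W^*|\le3\sigma s$, and $e(R,w)\le\theta$ for all $w\notin F$.

A disjoint union of pure sets is pure. A pure set has $|P|\le2s$, and hence $|P\setminus W^*|\le2\sigma s$.

**Lemma 2.** *If $(R,F,\theta)$ is a frame and $\Lambda\ge\eta\theta d$, then Complete returns a solution with probability at least $1/f$.*

**Proof:** Let $X$ be the $q$ attributes outside $W^*$ with the most neighbors in $U^*$ (all of them if there are fewer). Put $W^+=W^*\cup F\cup X$. Then $|W^+|\le(1+4\sigma)s$ and
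$$e(U^*,W^+)\ge\mathrm{OPT}+\Lambda q/d\ge\mathrm{OPT}+\eta\theta q.\tag{1}$$

Whatever the sample, with probability at least $(d/g+2)^{-2^t}\ge1/f$ we have $0\le n_j-|W^+\cap Y_j|\le g$ for all $j$. Assume this holds. The output $\hat W$ then has size $\hat s\le(1+5\sigma)s$, so
$$(1-\epsilon')\hat s\le(1-\epsilon-\sigma)s.\tag{2}$$

Every $u\in U^*\setminus H$ has $e(u,F)\ge(1-\epsilon)s-q$. By (2), $U^*\setminus H\subseteq S\subseteq\Gamma_{\epsilon'}(\hat W)$. The greedy choice in Step 3 gives
$$e(S,\hat W)\ge e(S,W^+)\ge e(U^*\setminus H,W^+).\tag{3}$$

It remains to treat $H$, which has at most $\theta d/q$ points because $e(R,Y)\le\theta d$. Choose $W'$ with $F\subseteq W'\subseteq\hat W$ and $|W'\cap Y_j|=|W^+\cap Y_j|$ for all $j$. Let $\Delta_u=|e(u,W^+)-e(u,W')|$. This vanishes on every sampled point. By Lemma 1 with $\phi(y)=-|y|$, an event of probability at least $1/2$ that depends only on the sample guarantees
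$$\sum_{u\in H}\Delta_u\le4|H|d/\sqrt t.$$

Consider $u\in U^*\cap H$. If $\Delta_u\le q$, then $u\in\Gamma_{\epsilon'}(\hat W)$ by (2), and it contributes at least $e(u,W^+)-\Delta_u$ edges. Otherwise we lose at most $d\le(d/q)\Delta_u$ edges on $u$. The total loss relative to $e(U^*\cap H,W^+)$ is therefore at most
$$\frac dq\cdot\frac{4|H|d}{\sqrt t}\le\frac{4\theta q\,(d/q)^3}{\sqrt t}\le\eta\theta q.$$
Since $S$ and $H$ are disjoint, (1) and (3) give $\mathrm{val}_{\epsilon'}(\hat W)\ge\mathrm{OPT}$. □

**Lemma 3.** *Let $(R,F,\theta)$ be a frame with $\Lambda<\eta\theta d$, $|R\setminus U^*|\le C\theta$ and $e(U^*,Y)\ge c\theta d$. With probability at least $c\kappa/8$, Grow returns a pure subset of $Y$ of size at least $\kappa d$.*

**Proof:** Suppose first that $e(S,Y)\ge c\theta d/2$, and let $Z$ be the set in Step 2. Each attribute of $Y$ has at most θ neighbors in $S$, so $|Z|\ge cd/4\ge\kappa d$. Also
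$$e(S,Y\setminus W^*)\le\Lambda+|R\setminus U^*|\kappa d\le(\eta+C\kappa)\theta d\le\sigma c^2\theta d/16.$$
Hence $|Z\setminus W^*|\le\sigma cd/4$, and $Z$ is pure.

Otherwise $e(U^*\setminus S,Y)>c\theta d/2$, so $|U^*\setminus S|>c\theta/2$. At most $\Lambda/(\sigma\kappa d)\le c\theta/4$ points of $U^*$ have more than $\sigma\kappa d$ neighbors outside $W^*$. For every other $u\in U^*\setminus S$, the set $\Gamma(u)\cap Y$ is pure and has more than $\kappa d$ elements. Since $|R\setminus S|\le\theta/\kappa$, Step 3 selects such a point with probability at least $c\kappa/4$. □

**Proof of Theorem 1:** Suppose $P$ is pure at the start of a round. We claim that with probability at least $1/f$ the round either records a solution or adds a pure set of at least $\kappa d$ new attributes. Let $p=|P\cap W^*|$.

*Case 1: $p<(1-\epsilon-\sigma)s$.* Suppose (a) is chosen, which gives a frame. Each point of $U^*$ has at least $\sigma s$ neighbors in $Y$, so $e(U^*,Y)\ge c\theta d$. Also $|R\setminus U^*|\le\theta$. Thus Lemma 2 or Lemma 3 applies.

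*Case 2: $p\ge(1-\epsilon-\sigma)s$.* Suppose (b) is chosen. The definition of σ gives $\epsilon'p\ge(\epsilon+5\sigma)s$; this is where the threshold is needed. For $u\in U^*$ it follows that
$$e(u,P)\ge p-\epsilon s\ge(1-\epsilon')p+3\sigma s\ge(1-\epsilon')(|P|+q).$$
Hence $U^*\subseteq R\subseteq\Gamma_{\epsilon'}(F)$. Each point of $R$ has at least $(1-\epsilon')s/3\ge d/C$ neighbors in $F$. Therefore
$$\mathrm{val}_{\epsilon'}(F)\ge e(U^*,F)+|R\setminus U^*|\,d/C,\qquad \mathrm{OPT}\le e(U^*,F)+e(U^*,Y).$$
If $F$ is a solution we are done. Otherwise
$$|R\setminus U^*|\,d/C<e(U^*,Y)\le\theta d.\tag{4}$$
In particular $\theta>0$, $|Q|=q$, and $(R,F,\theta)$ is a frame. By Lemma 2 we may assume $\Lambda<\eta\theta d$.

- If $|R\setminus U^*|\ge\theta/2$, then (4) supplies the remaining hypotheses of Lemma 3.
- If $|R\setminus U^*|<\theta/2$, then each attribute of $Q$ has at least $\theta/2$ neighbors in $U^*$. So $|Q\setminus W^*|\le2\Lambda/\theta\le2\eta d\le\sigma q$. Thus $Q$ is pure, and $|Q|=q\ge\kappa d$.

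This proves the claim. The set $P$ cannot gain $\kappa d$ attributes in every round, so a run records a solution with probability at least $1/f$. A run consists of at most $f$ degree computations, partitions and selections, each taking linear time. Repetition completes the proof. □

## 4. Arbitrary tolerance and sublinear time

**Theorem 2.** *If $\tau=\epsilon'-\epsilon>0$, then Problem 1 can be solved in time*
$$\big(2|U|/(\tau\rho_W)\big)^{O(\tau^{-2}\log(2/\rho_W))}\,\mathrm{poly}(|W|).$$

**Proof:** Let $N=|U|$, and try every value of $s\ge\rho_Wd$. Draw $\ell=\lceil C_0\tau^{-2}\ln(2N/(\tau\rho_W))\rceil$ attributes, for a large absolute constant $C_0$. Let $R$ be the set of points adjacent to at least a $1-\epsilon-\tau/4$ fraction of them. With probability at least $\rho_W^\ell$ the whole sample lies in $W^*$. Conditioned on this, Hoeffding's inequality gives $U^*\subseteq R\subseteq\Gamma_{\epsilon+\tau/2}(W^*)$ with probability at least $1/2$.

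Now maximize $\sum_{u\in R}\langle a_u,z\rangle$ subject to
$$z\in[0,1]^W,\qquad\sum_wz_w=s,\qquad\langle a_u,z\rangle\ge(1-\epsilon-\tau/2)s\quad(u\in R).$$
The indicator of $W^*$ is feasible, so the optimum is at least OPT. It suffices to round $z$ to a set $\hat W$ such that

1. $|\hat W|\le(1+\tau/4)s$;
2. $e(u,\hat W)\ge(1-\epsilon-3\tau/4)s$ for all $u\in R$;
3. $e(R,\hat W)\ge\mathrm{OPT}$.

An optimal vertex has at most $N+1$ fractional coordinates. If $N+1\le\tau s/4$, round them all up. Otherwise $d\le8N/(\tau\rho_W)$, and there are two cases.

If $s\le\ell$, enumerate all $\binom ds\le(\mathrm e/\rho_W)^\ell$ descriptions of length $s$.

If $s>\ell$, round the coordinates independently. By Chernoff's bound, conditions 1 and 2 fail with total probability at most $(N+1)\exp(-\tau^2s/48)\le1/(2Nd)$. The variable $e(R,\hat W)$ is an integer in $[0,Nd]$ with mean at least OPT, so condition 3 holds with probability at least $1/(Nd)$. All three hold with probability at least $1/(2Nd)$, and we repeat. □

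**Theorem 3.** *Let $0<\gamma<1$. If $\epsilon'>\epsilon/(1-\epsilon)$, a solution with loss γ can be found in time $f\cdot|W|/\gamma^2$. For any $\tau=\epsilon'-\epsilon>0$, one can be found in time*
$$\big(2/(\gamma\tau\rho_U\rho_W)\big)^{O(\tau^{-2}\log(2/\rho_W))}\,\mathrm{poly}(|W|).$$

**Proof:** Let $\epsilon_1$ be midway between $\epsilon'$ and, respectively, $\epsilon/(1-\epsilon)$ or ε. Put $\mu=(1-\epsilon)\rho_U\rho_W/2$, so that $\mathrm{OPT}\ge2\mu|U|d$. Draw a multiset $T$ of $\lceil C_0\mu^{-4}(\epsilon'-\epsilon_1)^{-2}\gamma^{-2}\rceil$ points. By Chebyshev's inequality, with probability $0.9$,
$$|T\cap U^*|\ge\rho_U|T|/2\quad\text{and}\quad e(T\cap U^*,W^*)/|T|\ge(1-\gamma/2)\mathrm{OPT}/|U|.$$
Apply Theorem 1 or 2 to $(T,W)$, with output tolerance $\epsilon_1$ and size parameters $\rho_U/2,\rho_W$. With probability $0.9$ the result $\hat W$ has value at least $e(T\cap U^*,W^*)$ on the sample. In particular $|\hat W|\ge\mu d$.

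Let $\psi(x)=0$ for $x\le1-\epsilon'$ and $\psi(x)=x$ for $x\ge1-\epsilon_1$, with linear interpolation in between. Apply Lemma 1 with $\phi(y)=\psi(y/(\mu d))$ and $z=(\mu d/|\hat W|)\mathbf 1_{\hat W}$. With probability $0.9$, the average of $\psi(e(u,\hat W)/|\hat W|)$ over $T$ exceeds its average over $U$ by at most $\gamma\mu$. Then
$$\frac{\mathrm{val}_{\epsilon'}(\hat W)}{|U|}\ge|\hat W|\operatorname*{avg}_{u\in U}\psi\Big(\frac{e(u,\hat W)}{|\hat W|}\Big)\ge\Big(1-\frac\gamma2\Big)\frac{\mathrm{OPT}}{|U|}-\gamma\mu d\ge(1-\gamma)\frac{\mathrm{OPT}}{|U|}.\qquad\square$$

## 5. A time lower bound below the threshold

By ETH we mean the assumption that, for some $c_0>0$, no bounded-error randomized algorithm decides $n$-variable 3SAT in time $O(2^{c_0n})$. The parameter names of Sections 3 and 4 are now free for reuse.

**Theorem 4.** *Assume ETH. Fix $0<\epsilon\le\epsilon'<\min\{1,\epsilon/(1-\epsilon)\}$ and $0<c<1$. For no computable $f$ can Problem 1 with $\rho_U=1/2$ be solved in time*
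$$f(\rho_W)\cdot(|U||W|)^{O((\log1/\rho_W)^{1-c})}.$$

A solution with loss $\gamma<1/(|U||W|)$ is lossless. So the theorem also excludes time $f\cdot\mathrm{poly}(|U|,|W|,1/\gamma)$ for loss γ. For $\epsilon\ge1/2$ it covers every tolerance $\epsilon'\in[\epsilon,1)$.

### 5.1. Hiding a biclique among rare points

**Definition 2.** Consider a bipartite graph with sides $A,B$ and positive integers $a$ and $b\le|B|$. It is a *yes-instance* if some $a$ vertices of $A$ have $b$ common neighbors. It is a *δ-no-instance* if there are no $A'\subseteq A$ and $B'\subseteq B$ with $|A'|\ge\delta a$, $|B'|\ge\delta b$, and $e(u,B')\ge\delta|B'|$ for all $u\in A'$.

Given such a graph, build $G$ as follows. Add a set $W_0$ of $w_0=\lceil(1-\epsilon)b/\epsilon\rceil$ attributes, so that $W=W_0\cup B$. Add a set $U_0$ of $M>|A||W|$ points, each adjacent exactly to $W_0$, so that $U=U_0\cup A$. Join every point of $A$ to a fixed set $W_1\subseteq W_0$ of size $\max\{0,w_0-b\}$.

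The biclique $(U_0,W_0)$ meets the promise of Problem 1 for $\rho_U=1/2$ and every $\rho_W\le(1-\epsilon)b/|B|$.

**Lemma 4.** *For $\epsilon,\epsilon'$ as in Theorem 4, there are $\delta>0$ and $b_0$ such that the following holds when $b\ge b_0$. A yes-instance gives $\mathrm{OPT}\ge(M+a)w_0$. A δ-no-instance gives $\mathrm{val}_{\epsilon'}(\hat W)<(M+a)w_0$ for every $\hat W$.*

**Proof:** Let $(A',B')$ be an $a\times b$ biclique. Each point of $U_0\cup A'$ has at least $w_0\ge(1-\epsilon)(w_0+b)$ neighbors in $W_0\cup B'$. This proves the first claim.

Since $\epsilon'(1-\epsilon)/\epsilon<1$, we can choose $0<\delta\le1-\epsilon'$ and $b_0$ so that, for $b\ge b_0$,
$$(1-\epsilon')w_0-|W_1|=\min\{(1-\epsilon')w_0,\ b-\epsilon'w_0\}\ge\delta b.\tag{5}$$

Suppose $\mathrm{val}_{\epsilon'}(\hat W)\ge(M+a)w_0$. The points of $A$ have fewer than $M$ edges in total. Hence $U_0\subseteq\Gamma_{\epsilon'}(\hat W)$ and $W_0\subseteq\hat W$, and so $|\hat W|\le w_0/(1-\epsilon')$.

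Let $A'=A\cap\Gamma_{\epsilon'}(\hat W)$ and $B'=B\cap\hat W$. The points of $A'$ supply at least $aw_0$ edges, so $|A'|\ge(1-\epsilon')a\ge\delta a$. By (5), each $u\in A'$ has
$$e(u,B')\ge(1-\epsilon')(w_0+|B'|)-|W_1|\ge\delta|B'|+\delta b.$$
In particular $|B'|\ge\delta b$, so the graph is not a δ-no-instance. □

### 5.2. From constraints to small unions

A 2-CSP instance has variables over $[n]$ and $k$ constraints, each on two distinct variables. We use two published results.

**Fact A** (Guruswami et al., 2024, Theorems 1.2 and 4.1; see also Bafna, Karthik, & Minzer, 2025). *Assume ETH. There is $0<\alpha<1$ such that, for every $0<c<1$ and computable $g$, no algorithm running in time $g(k)n^{O(k^{1-c})}$ distinguishes satisfiable instances from instances in which every assignment violates at least $\alpha k$ constraints.*

The cited theorem concerns $k$ variables and $O(k)$ constraints, which implies this form. It is proved by a reduction, so our version of ETH extends it to randomized algorithms.

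**Fact B** (Christ et al., 2013, Theorem 3.2). *Let $\pi_j:\mathbb Z^v\to\mathbb Z^{v_j}$ be homomorphisms and $s_j\in[0,1]$. If $\operatorname{rank}H\le\sum_js_j\operatorname{rank}\pi_j(H)$ for all subgroups $H$, then $|\mathcal L|\le\prod_j|\pi_j(\mathcal L)|^{s_j}$ for every nonempty finite $\mathcal L\subseteq\mathbb Z^v$.*

Fix an integer $m\ge2$, and set
$$D=\lceil k^{1/m}\rceil,\qquad h=D\lceil\ln^2k\rceil,\qquad r=mh^{m-1},\qquad\nu=2r.$$
The grid $[h]^m$ has $r$ axis-parallel lines. Instances with bounded $k$ can be solved by enumeration, so we assume $k$ is large. In particular $h\ge16m^2D\ln r$.

For a tuple $p$ of univariate rational polynomials of degree less than $D\nu$, let $\pi_j(p)$ list the derivatives of orders $0,\dots,\nu-1$ of all components at $j\in[h]$.

**Lemma 5.** *Every set $\mathcal L$ of $L$ such tuples of a common length, with $1\le L\le r$, satisfies*
$$\frac1h\sum_{j=1}^h|\pi_j(\mathcal L)|\ge L-\frac{L-1}{4m^2}.$$

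**Proof:** We first show that every rational space $V$ of tuples with $v=\dim V\le r$ satisfies
$$\sum_j\dim(V\cap\ker\pi_j)\le2Dv.\tag{6}$$

Consider tuples of length one, with $v\ge1$. The Wronskian of a basis of $V$ is a nonzero polynomial of degree at most $vD\nu$, and it is independent of the basis up to a scalar. Choose a basis extending one of $V\cap\ker\pi_j$. Each column that comes from this subspace vanishes at $j$ to order at least $\nu-v+1>\nu/2$. Counting the roots of the Wronskian with multiplicity gives (6).

For longer tuples, let $V^{(i)}$ be the space of $i$th components of those members of $V$ whose earlier components vanish. Then $\dim V=\sum_i\dim V^{(i)}$ and $(V\cap\ker\pi_j)^{(i)}\subseteq V^{(i)}\cap\ker\pi_j$. Summing the length-one bound over $i$ gives (6).

The group generated by $\mathcal L$ is free abelian of rank at most $r$. By (6), Fact B applies with $s_j=1/(h-2D)$, so $\prod_j|\pi_j(\mathcal L)|\ge L^{h-2D}$. By the AM–GM inequality, the average in the lemma is at least
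$$L^{1-2D/h}\ge L-\frac{2D}hL\ln L\ge L-\frac{4D\ln r}h(L-1)\ge L-\frac{L-1}{4m^2}.\qquad\square$$

*Symbols.* Give each constraint its own position in $[D]^m$. Let $n_0=\lceil n^{2/\nu^m}\rceil$, and encode the pairs in $[n]^2$ by distinct vectors in $\{0,\dots,n_0-1\}^{\nu^m}$.

For an $m$-variate rational polynomial $P$ of individual degrees less than $D\nu$, let $J_x(P)\in\mathbb Q^{\nu^m}$ list its partial derivatives at $x$ of order less than ν in each variable. By Hermite interpolation in each variable, $P\mapsto(J_x(P))_{x\in[D]^m}$ is a linear bijection.

Consequently there is a computable integer $\lambda=\lambda(k)$ with the following property. If the vectors $J_x(P)$ for $x\in[D]^m$ have entries in $\{0,\dots,n_0-1\}$, then all $J_x(P)$ for $x\in[h]^m$ lie in
$$\Sigma=\{v\in\lambda^{-1}\mathbb Z^{\nu^m}:\|v\|_\infty\le\lambda n_0\}.$$
Here $|\Sigma|\le(3\lambda^2n_0)^{\nu^m}\le(6\lambda^2)^{\nu^m}n^2$.

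*Words.* A *word* on a line is a sequence $(\pi_1(p),\dots,\pi_h(p))\in\Sigma^h$ placed along that line. The tuple $p$ has $\nu^{m-1}$ components, indexed by the derivative orders in the other directions. A word and its tuple are determined by the first $D$ symbols. For $P$ as above, the symbols $J_x(P)$ along any line form a word.

A constraint is *owned* by the line in direction 1 through its position, so each line owns at most $D$ constraints. A word is *legal* if, at the position of each constraint owned by its line, its symbol encodes a satisfying pair.

*Sets.* The family $\mathcal F$ has one set for each legal word on each line. This set contains:

- the *grid elements* $(x,v_x)$, where $x$ runs over the line and $v_x$ is the symbol at $x$;
- the *value elements* $(y,j,1),\dots,(y,j,\deg y)$, whenever the pair encoded for an owned constraint gives value $j$ to variable $y$.

Here $\deg y$ is the number of constraints containing $y$. Put $K=h^m+2k$ and $\beta=\alpha k/(4h^m)$.

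**Lemma 6.** *If the instance is satisfiable, some $r$ sets of $\mathcal F$ have a union of size $K$. If every assignment violates at least $\alpha k$ constraints, any $r'$ sets with $(1-\beta)r\le r'\le r$ have a union of size at least $K+\alpha k/2$.*

**Proof:** Encode a satisfying assignment at the positions of the constraints, put zero at the other positions of $[D]^m$, and interpolate. This gives one legal word per line. These words cover $h^m$ grid elements and $\sum_y\deg y=2k$ value elements.

Now take any $r'$ sets in the second case. We count the two kinds of elements separately.

*Grid elements.* Let $L_i(x)$ be the number of chosen words on the line through $x$ in direction $i$, and let $F(x)=\max_iL_i(x)$. With expectations over uniform $x\in[h]^m$, put
$$\Delta=\frac1m\sum_i\mathbb E(F-L_i)=\mathbb EF-\frac{r'}r,\qquad\Phi=\mathbb E(F-1)^+.$$
If $x,x'$ differ only in coordinate $i$, then $L_i(x)=L_i(x')$, and so
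$$|F(x)-F(x')|\le(F-L_i)(x)+(F-L_i)(x').$$
Resampling the coordinates one at a time gives $\mathbb E|F-\mathbb EF|\le2m\Delta$, hence $\mathbb E(F-\mathbb EF)^+\le m\Delta$. Since $\mathbb EF\le1+\Delta$,
$$\Phi\le(m+1)\Delta\le2m\Delta.\tag{7}$$

Let $N_i(x)\le L_i(x)$ be the number of distinct symbols that the chosen words in direction $i$ place at $x$. The number of grid elements covered at $x$ is at least
$$\max_iN_i(x)\ge F(x)-\sum_i\big(L_i(x)-N_i(x)\big).$$
Lemma 5, applied to each line, gives $\mathbb E(L_i-N_i)\le\Phi/(4m^2)$. With (7), the number of grid elements covered is at least
$$h^m\Big(\frac{r'}r+\frac\Phi{4m}\Big)=h^m-(r-r')\frac hm+r\Phi\frac h{4m^2}.\tag{8}$$

*Value elements.* Let $z$ be the number of lines with no chosen word. Writing $L_\ell$ for the number of chosen words on line ℓ,
$$z=r-r'+\sum_\ell(L_\ell-1)^+\le r-r'+r\Phi.$$
At most $Dz$ constraints are owned by these lines.

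Let $n_y$ be the number of values that the chosen words give to variable $y$. Then $\sum_{n_y=0}\deg y\le2Dz$. Assign each variable with $n_y=1$ its value, and assign the others arbitrarily. A violated constraint is either owned by an empty line or contains a variable with $n_y\ge2$. Thus $\sum_{n_y\ge2}\deg y\ge\alpha k-Dz$. The number of value elements covered is therefore
$$\sum_yn_y\deg y\ge2k+\alpha k-3Dz.\tag{9}$$

Adding (8) and (9), the union has size at least
$$K+\alpha k-(r-r')\Big(\frac hm+3D\Big)+r\Phi\Big(\frac h{4m^2}-3D\Big).$$
Since $h\ge12m^2D$, this is at least $K+\alpha k-2\beta rh/m=K+\alpha k/2$. □

### 5.3. From small unions to bicliques

**Proof of Theorem 4:** Take δ and $b_0$ from Lemma 4. Let $m=\lceil3/c\rceil$ and $t=\lceil\beta^{-1}\ln(2/\delta^2)\rceil$. Up to factors polylogarithmic in $k$, the quantities $t,D,r,K$ are $1,k^{1/m},k^{1-1/m},k$, respectively.

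Let $\mathcal X$ be the ground set of $\mathcal F$, and let $\zeta=2^{-K-k}$. Small-bias spaces (Naor & Naor, 1993) give, in time $\mathrm{poly}(|\mathcal X|/\zeta)$, a multiset $B$ of subsets of $\mathcal X$ such that
$$\Big|\Pr_{Y\in B}[Z\subseteq Y]-2^{-|Z|}\Big|\le\zeta\qquad\text{for all }Z\subseteq\mathcal X.\tag{10}$$

We amplify the gap by the usual product construction. Let $A=\mathcal F^t$, and join a tuple to $Y\in B$ if $Y$ contains all its sets. Put $a=r^t$ and $b=\lceil2^{-K-1}|B|\rceil$. By repeating all members of $B$ equally often, we may assume $b\ge b_0$.

If the CSP is satisfiable, Lemma 6 and (10) show that this is a yes-instance.

Suppose every assignment violates at least $\alpha k$ constraints, and that $A',B'$ as in Definition 2 exist. We may assume $|A'|=\lceil\delta r^t\rceil$, so at most $tr^t$ sets of $\mathcal F$ occur in $A'$. By averaging, at least $\delta|B'|/2\ge\delta^22^{-K-2}|B|$ members of $B$ are each adjacent to at least $\delta^2r^t/2$ tuples of $A'$. Each such member contains at least
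$$(\delta^2/2)^{1/t}r\ge(1-\beta)r$$
of the occurring sets.

By Lemma 6 and (10), any fixed $\lceil(1-\beta)r\rceil$ sets are all contained in at most a $2^{1-K-\alpha k/2}$ fraction of the members of $B$. A union bound gives
$$\delta^2\le8\,(tr^t)^r\,2^{-\alpha k/2}.$$
This is false for large $k$, because $r\log(tr^t)=o(k)$. So the graph is a δ-no-instance.

Apply Lemma 4 with $M=|A||W|+1$ and $\rho_W=(1-\epsilon)2^{-K-1}$. For a computable $g$ we have $|\mathcal F|\le r|\Sigma|^D\le g(k)n^{2D}$ and $|\mathcal X|\le g(k)n^2$. After enlarging $g$, the graph $G$ can be built in time $g(k)n^{O(Dt)}$.

Comparing the value of a solution with $(M+a)w_0$ distinguishes the two CSP cases. An algorithm as in the theorem would do so in time
$$g'(k)\,n^{O(DtK^{1-c})}\le g'(k)\,n^{O(k^{1-c/2})}$$
for a computable $g'$, contradicting Fact A. □

## 6. Data streams

In this section the points arrive one at a time, each with its attribute vector.

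**Theorem 5.**

*(i) If $\epsilon/(1-\epsilon)<\epsilon'<1$, Problem 1 can be solved with $f$ passes and $f\cdot|W|\log|U|$ bits.*

*(ii) If $0<\epsilon\le\epsilon'<\min\{1,\epsilon/(1-\epsilon)\}$, there is a constant $\rho_W>0$ such that every algorithm with $p$ passes and $S$ bits has $pS=\Omega(|U|/\log|U|)$. This holds even for $\rho_U=1/2$ and $|W|=O(\log|U|)$.*

**Proof:** (i) In Section 3, membership of a point in $R$, $H$ or $S$ is determined by its own vector and by stored attribute sets and counters. Each round therefore needs $O(1)$ passes, which count attribute degrees, draw reservoir samples and evaluate candidates. All repetitions run in parallel. When $d\le f$, one pass evaluates all descriptions.

(ii) For a fixed integer $Q\ge2$ and every large $N$, there are $N$ subsets of $B=[b]\times[Q]$, each of size $b=\Theta(\log N)$, with pairwise intersections at most $2b/Q$. The graphs of random functions $[b]\to[Q]$ have this property by Chernoff's bound. Call these sets $B_1,\dots,B_N$. Take δ from Lemma 4, and let $g=\lceil2/\delta\rceil$, $a=\lceil g/\delta\rceil$ and $Q>g^2/\delta$.

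In $a$-party disjointness, the players hold equal-sized subsets of $[N]$. The subsets are either pairwise disjoint, or pairwise disjoint apart from one element common to all. For fixed $a$, distinguishing these cases takes $\Omega(N)$ bits of randomized communication (Alon, Matias, & Szegedy, 1999).

For each element $i$ that a player holds, that player inserts into $A$ a point with neighbor set $B_i$. A common element gives a yes-instance.

In the disjoint case all these neighbor sets are distinct. If $A',B'$ as in Definition 2 existed, then $|A'|\ge g$. Inclusion–exclusion on $g$ of its points would give
$$|B'|\ge g\delta|B'|-\binom g2\frac{2b}Q\ge2|B'|-\frac{g^2b}Q,$$
so $|B'|<\delta b$, a contradiction. Hence this case gives a δ-no-instance.

Apply Lemma 4 with $M=(N+a)|W|+1$ and $\rho_W=(1-\epsilon)/Q$. The players can simulate the streaming algorithm and evaluate its output with $O(pS+\log N)$ bits. Thus $pS=\Omega(N)$, while $|U|=\Theta(N\log N)$. □

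More than one pass is needed in part (i), even for $\epsilon=0$.

**Theorem 6.** *Let $0\le\epsilon\le\epsilon'\le1/3$, $\rho_U=1/3$ and $\rho_W=1/20$. Every one-pass algorithm for Problem 1 uses $\Omega(|U|)$ bits, even when $|W|=O(\log|U|)$.*

**Proof:** Take $2N$ sets $B_{i,0},B_{i,1}$ as above, with $Q=20$. Alice holds $x\in\{0,1\}^N$ and streams $B_{i,x_i}$ for each $i$. Bob holds an index $j$ and streams $N$ copies each of $B_{j,0}$ and $B_{j,1}$. Then $|U|=3N$ and $\mathrm{OPT}\ge(N+1)b$, so any solution has $|\hat W|>b/3$.

Two distinct sets cannot each contain two thirds of $\hat W$, since they would share more than $b/9$ elements. The cluster therefore consists of at least $N+1$ copies of a single set, which must be $B_{j,x_j}$. Bob learns $x_j$, and this requires $\Omega(N)$ bits of one-way communication (Kremer, Nisan, & Ron, 1999). □

This does not conflict with the one-pass algorithm of MRS. That algorithm defines its points by a sample of attributes and applies the tolerance to each attribute. Theorem 6 shows that its lossless guarantee cannot be carried over, in small memory, to a tolerance for each point.

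## 7. Conclusions and future work

Tolerance just above $\epsilon/(1-\epsilon)$ suffices to match the best large ε-biclique in linear time or in small space. No tolerance below $\epsilon/(1-\epsilon)$ does, unconditionally for space and under ETH for time.

We do not know what happens at $\epsilon'=\epsilon/(1-\epsilon)$ for $0<\epsilon<1/2$. It also remains to reduce the doubly exponential factor in Theorem 1, and to remove the $o(1)$ from the exponent in the lower bound. Finally, our results concern a single cluster, and the corresponding question for the diverse collections of MRS is open.

## Appendix

**Proof of Lemma 1:** Let $u_1,\dots,u_t$ be the sample, and let $\xi_1,\dots,\xi_t$ be independent uniform signs. By symmetrization and contraction (Shalev-Shwartz & Ben-David, 2014, Lemmas 26.2 and 26.9), the expectation is at most
$$\frac{2L}t\,\mathbb E\sup_{z\in[-1,1]^W}\Big\langle\sum_i\xi_ia_{u_i},z\Big\rangle=\frac{2L}t\sum_{w\in W}\mathbb E\Big|\sum_i\xi_ia_{u_i}(w)\Big|\le\frac{2Ld}{\sqrt t}.\qquad\square$$
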